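# The Exact Price of Trust in Linear Quadratic Control with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a linear quadratic controller must pay for not knowing which predictions to trust. For every stabilizable system with bounded adversarial disturbances, the answer is given by two constants $\kappa\ge\kappa_c$. The minimax regret against $N$ black-box controllers is $(2\kappa-o(1))\ln N$. The minimax regret of learning $d$ trust parameters over $T$ rounds is $(\kappa+o(1))\,d\ln T$ if forecasts may be revised, and $(\kappa_c+o(1))\,d\ln T$ if they are committed in advance. Up to a factor depending only on the state dimension, $\kappa$ is the squared $\ell_\infty\to\ell_2$ norm of a Hankel operator, and for scalar systems it has a closed form. For fully actuated systems, $\kappa_c$ is a squared $H_\infty$ norm and is attained by semidefinite programming. The ratio $\kappa/\kappa_c$ is unbounded even for scalar systems.

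---

A controller that receives black-box forecasts has to learn how far to trust them while it is already acting on them. Li et al. [1] formalized this problem for linear quadratic control. Their $\lambda$-confident policy scales the forecast by a trust parameter, and their self-tuning policy learns that parameter online. They bound its regret against the best $\lambda$ by $O(\mu_{\mathsf{Var}}\log T)$, where the variation $\mu_{\mathsf{Var}}$ can be of order $T$, and they ask whether this can be improved.

The difficulty is that today's best action depends on all future disturbances, so the verdict on past advice is never final. Existing upper bounds absorb this effect into stability margins and condition numbers. They leave a basic question open:

> *For a given system, what exactly does it cost to learn whom to trust?*

**Contributions.** We answer this question for every system.

**Theorem (Informal).** *Every stabilizable linear quadratic system has constants $\kappa$ and $\kappa_c$ such that the minimax regret, over all nonlinear and randomized controllers, is as follows.*

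| Benchmark | Minimax regret |
|---|---|
| best of $N$ black-box controllers | $(2\kappa-o(1))\ln N$ |
| best $d$ trust parameters, revisable forecasts | $(\kappa+o(1))\,d\ln T$ |
| best $d$ trust parameters, committed forecasts | $(\kappa_c+o(1))\,d\ln T$ |

Both constants are worst-case variances of accumulated forecast errors (Definition 1.1), and we relate them to system norms in Section 4. This reveals an effect that is absent without dynamics. For a scalar system whose closed-loop pole has modulus $\rho\to1$, we have $\kappa/\kappa_c\sim\frac{16}{27}(1-\rho)^{-1}$. A forecaster that may revise its predictions is therefore harder to vet than one that commits, by a factor proportional to the memory of the closed loop.

**Related Work.** Lin et al. [2] tune policy parameters with $O(\sqrt T)$ regret and no variation term. Li [3] treats revisable and nominal forecasts with a $\sqrt T$-type bound. For known systems with adversarial disturbances, Foster and Simchowitz [4] and Simchowitz [5] prove polylogarithmic regret against linear controllers. For strongly convex costs, Xu [6] obtains $O(\log N)$ against $N$ policies and logarithmic regret against state feedback. Logarithmic upper bounds are thus known. We add the exact asymptotics, with a matching lower bound for each individual system. We are not aware of an earlier result that determines this dependence on the system, even up to constant factors.

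Hankel operators also govern regret-optimal and competitive control [7, 8]. There the benchmark is clairvoyant and the relevant norm is $\ell_2\to\ell_2$.

Without dynamics, our formulas reduce to the classical constants $2Y^2\ln N$ and $dY^2\ln T$ for square loss on $[-Y,Y]$ [9, 10, 11]. In that setting, knowing bounded features in advance does not change the leading term. We borrow four ideas from that literature:

- mixability as a comparison between the curvatures of Bayes risk and entropy [12];
- minimax duality [13];
- potentials defined by stochastic relaxations [14];
- regret lower bounds through the van Trees inequality [15].

## 1 Preliminaries

The system is $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and cost
$$\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T .$$
Here $(A,B)$ is stabilizable, $B\ne0$, $Q,R\succ0$, and $P\succ0$ solves the discrete algebraic Riccati equation. The disturbances lie in the Euclidean ball $\mathcal W$ of radius $\bar w$, and $w_t$ is revealed after $u_t$ is chosen. The system, $x_0$, $\bar w$ and $T$ are known. Put
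$$K=(R+B^\top PB)^{-1}B^\top PA,\quad F=A-BK,\quad G=(R+B^\top PB)^{-1/2}B^\top,\quad H=G^\top G.$$
Then $\|F^k\|=O(\rho^k)$ for some $\rho<1$. Define
$$\eta_T=0,\qquad \eta_t=Pw_t+F^\top\eta_{t+1},\qquad y_t=G\eta_t .$$
Every action can be written as $u_t=-Kx_t-(R+B^\top PB)^{-1/2}z_t$. The resulting cost $\mathsf{ALG}$ and the offline optimum $\mathsf{OPT}$ satisfy the known identity [4, 16]
$$\mathsf{ALG}-\mathsf{OPT}=\sum_t\|z_t-y_t\|^2. \tag{1}$$
Indeed, the stage cost plus the increment of $x_t^\top Px_t+2x_t^\top F^\top\eta_t$ equals $\|z_t-y_t\|^2$ plus a function of $w$ alone.

### 1.1 Untrusted Predictions

An *advisor* is any controller whose action at time $t$, on its own trajectory, is shown to us before we act. By (1), it amounts to a sequence $a_t$ with cost $\mathsf{ADV}=\mathsf{OPT}+\sum_t\|a_t-y_t\|^2$. Advisors need not be bounded or stabilizing. Let $\mathsf{Reg}(N)$ be the supremum over $T$ of the minimax regret against the best of $N$ advisors.

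For self-tuning, we receive a nominal forecast $\widehat w^0$ and untrusted forecasts $\widehat w^1,\dots,\widehat w^d$. Their entries are bounded in norm by a fixed constant that is at least $\bar w$. For $\lambda\in[0,1]^d$, the *$\lambda$-confident policy* runs model predictive control on $\widehat w^0+\sum_j\lambda_j\widehat w^j$. It plays
$$a_t(\lambda)=f_t^0+f_t\lambda,$$
where $f_t^0$ and the columns of $f_t$ are the values of $y_t$ computed from the respective forecasts.

Forecasts are *committed* if they are issued once at time $0$, and *revisable* if they are reissued before every action. The corresponding minimax values of $\mathsf{ALG}-\min_\lambda\mathsf{ALG}(\lambda)$ are $\mathsf{Reg}^{\rm com}_d(T)$ and $\mathsf{Reg}^{\rm rev}_d(T)$. The setting of [1] is the committed one with $d=1$ and $\widehat w^0=0$.

Our upper bounds are deterministic. Our lower bounds hold in expectation for randomized controllers against an oblivious adversary. Implicit constants may depend on the system, the two norm bounds and $d$.

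### 1.2 Defining the Price of Trust

A *model* consists of a horizon $T$, a filtered probability space, and $\mathcal F_{t+1}$-measurable disturbances $w_t\in\mathcal W$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\xi_t=y_t-\mathbb E_ty_t$. A *test sequence* consists of bounded $\mathcal F_t$-measurable vectors $\delta_t\in\mathbb R^m$.

**Definition 1.1.** The constant $\kappa$ is the supremum of
$$\frac{\mathbb E\big(\sum_t\delta_t^\top\xi_t\big)^2}{\mathbb E\sum_t\|\delta_t\|^2} \tag{2}$$
over all models and nonzero test sequences. The constant $\kappa_c$ is the same supremum when every $\delta_t$ and every $\mathbb E_ty_t$ is required to be nonrandom.

The definition involves no advisors and no learning. Theorem 4.1 shows that $0<\kappa_c\le\kappa<\infty$.

## 2 Consistent and Robust Control

### 2.1 Warmup: A Known Stochastic Model

If the model is known, the best action is $z_t=\mathbb E_ty_t$. Its regret against the advisor $a_t=z_t+\delta_t$ is
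$$Y=\sum_t\big(2\delta_t^\top\xi_t-\|\delta_t\|^2\big).$$
The $\xi_t$ are not martingale differences, because each depends on the whole future. Nevertheless, the variance bound that defines $\kappa$ yields an exponential bound with no loss in the constant.

**Lemma 1.** *For every model and test sequence, $\mathbb E\,e^{Y/(2\kappa)}\le1$.*

The proof is in Appendix A.

### 2.2 Aggregating Control

We now remove the stochastic assumption. Let $\mathcal M_t$ be the compact convex set of possible values of $\eta_t$. For $g\in\mathbb R^n$ and $p\in\mathcal M_t$, define
$$\Psi_t(g,p)=\sup\ \mathbb E\exp\Big(\frac1{2\kappa}\Big[2g^\top\eta_t+\sum_{s>t}\big(2\delta_s^\top\xi_s-\|\delta_s\|^2\big)\Big]\Big).$$
The supremum is over models and test sequences on rounds $t,\dots,T-1$ with $\mathcal F_t$ trivial and $\mathbb E\eta_t=p$. It is finite by Lemma 1 and does not depend on the advisors.

**Algorithm 1 (Aggregating Control).** Fix weights $\pi_i>0$ with sum one, and start from $\alpha_{i,-1}=0$, $g_{i,-1}=0$ and $w_{-1}=0$. At time $t$, set
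$$\alpha_{i,t}(z)=\alpha_{i,t-1}+2g_{i,t-1}^\top Pw_{t-1}+\|z\|^2-\|a_{i,t}\|^2,\qquad g_{i,t}(z)=Fg_{i,t-1}+G^\top(a_{i,t}-z).$$
Play a minimizer $z_t$ of
$$U_t=\min_{z\in G\mathcal M_t}\ \sup_{p\in\mathcal M_t}\ \sum_{i=1}^N\pi_i\,e^{\alpha_{i,t}(z)/(2\kappa)}\,\Psi_t(g_{i,t}(z),p), \tag{3}$$
and store $\alpha_{i,t}=\alpha_{i,t}(z_t)$ and $g_{i,t}=g_{i,t}(z_t)$.

**Theorem 2.1.** *For every horizon, all disturbances in $\mathcal W$ and all advice, Algorithm 1 satisfies*
$$\mathsf{ALG}\le\mathsf{ADV}_i+2\kappa\ln(1/\pi_i)\qquad\text{for every }i.$$

*Proof.* By induction,
$$\alpha_{i,t}+2g_{i,t}^\top\eta_t=\sum_{s\le t}\big(\|z_s-y_s\|^2-\|a_{i,s}-y_s\|^2\big).$$
The objective in (3) is convex in $z$, since each summand is a supremum of expected exponentials of convex functions. It is concave in $p$, since two models can be mixed by a coin revealed in $\mathcal F_{t+1}$. By the minimax theorem, it suffices to bound the objective with $z$ chosen after $p$.

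Take $z=Gp$. In any model admissible for $\Psi_t(\cdot,p)$ we have $y_t-z=\xi_t$. With $\delta_t=a_{i,t}-z$, this gives
$$\alpha_{i,t}(z)+2g_{i,t}(z)^\top\eta_t=\alpha_{i,t-1}+2g_{i,t-1}^\top(Pw_{t-1}+F^\top\eta_t)+2\delta_t^\top\xi_t-\|\delta_t\|^2 .$$
For $t=0$, Lemma 1 now gives $U_0\le1$. For $t\ge1$, prepend the nonrandom disturbance $w_{t-1}$ to the model. This bounds the $i$-th summand by
$$\pi_ie^{\alpha_{i,t-1}/(2\kappa)}\,\Psi_{t-1}(g_{i,t-1},Pw_{t-1}+F^\top p).$$
The second argument lies in $\mathcal M_{t-1}$ and is the same for all $i$, so $U_t\le U_{t-1}$.

Finally, take $t=T-1$ and the nonrandom model given by the actual $w_{T-1}$. By (1),
$$\sum_i\pi_ie^{(\mathsf{ALG}-\mathsf{ADV}_i)/(2\kappa)}\le U_{T-1}\le1.\qquad\square$$

For example, let one advisor follow the forecast and let another be a controller with the optimal competitive ratio. Algorithm 1 then inherits the consistency of the first and the robustness of the second, up to an additive $2\kappa\ln2$.

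## 3 Self-Tuning Control

### 3.1 Minimax Regret

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Suppose that some model and test sequence have ratio $k>0$ in (2). Then $\mathsf{Reg}^{\rm rev}_d(T)\ge(k-o(1))\,d\ln T$. If all $\delta_t$ and $\mathbb E_ty_t$ are nonrandom, the same bound holds for $\mathsf{Reg}^{\rm com}_d(T)$. If in addition all $\mathbb Ew_t=0$, it holds with $\widehat w^0=0$.*

**Lemma 3.** $\mathsf{Reg}^{\rm com}_d(T)\le(\kappa_c+o(1))\,d\ln T$.

Together with Theorem 2.1, they give our main result.

**Theorem 3.1.** *For every system and every fixed $d\ge1$,*
$$\mathsf{Reg}(N)=(2\kappa-o(1))\ln N,$$
$$\mathsf{Reg}^{\rm rev}_d(T)=(\kappa+o(1))\,d\ln T,\qquad \mathsf{Reg}^{\rm com}_d(T)=(\kappa_c+o(1))\,d\ln T .$$
*If $\widehat w^0$ is required to be zero, the last formula remains true when $\operatorname{rank}B=n$. For every $B$ it remains true within a factor of two.*

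*Proof.* Run Algorithm 1 with uniform weights on the grid of spacing $1/\lceil\sqrt T\rceil$ in $[0,1]^d$. The cost is quadratic in $\lambda$, so unbiased random rounding to the grid raises its expectation by at most $\sum_t\|f_t\|_{\rm F}^2/T=O(1)$. Hence $\mathsf{Reg}^{\rm rev}_d(T)\le\kappa d\ln T+O(1)$. Lemmas 2 and 3 now give both self-tuning formulas.

Theorem 2.1 gives $\mathsf{Reg}(N)\le2\kappa\ln N$. The same rounding argument gives the converse:
$$\mathsf{Reg}(N)\ge\mathsf{Reg}^{\rm rev}_1\big((N-1)^2\big)-O(1)\ge(2\kappa-o(1))\ln N.$$

For $\widehat w^0=0$, use the last part of Lemma 2. When $\operatorname{rank}B=n$, centered models approach $\kappa_c$ (Appendix E.1). In general, replace $w$ by $(w-w')/2$, where $w'$ is an independent copy and the filtration is the product filtration. This centers the model and halves (2). $\square$

### 3.2 Efficiency and Competitiveness

Algorithm 1 stores only $n+1$ numbers per advisor, but we do not claim that $\Psi_t$ is efficiently computable. For committed forecasts there is an efficient alternative. Stack the rounds, so that $y=\mathbf Aw$ and $a(\lambda)=f^0+f\lambda$.

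**Algorithm 2 (Semidefinite Self-Tuning).** Choose a vector $z^0$, a strictly block lower triangular matrix $\mathbf L$, and multipliers $\mu,\mu'_j,\mu''_t\ge0$ to minimize $\mu+\sum_j\mu'_j+\bar w^2\sum_t\mu''_t$ within an additive error of one. The constraint is that, for all real $(\theta,\lambda,w)$,
$$\|\theta z^0+\mathbf Lw-\mathbf Aw\|^2\le\|\theta f^0+f\lambda-\mathbf Aw\|^2+\mu\theta^2+\sum_j\mu'_j\lambda_j^2+\sum_t\mu''_t\|w_t\|^2 .$$
Play $z=z^0+\mathbf Lw$.

By a Schur complement, this is one semidefinite program of size polynomial in $n,m,d,T$. The following theorem is proved in Appendix D.

**Theorem 3.2.** *Algorithm 2 has regret at most $3\kappa d\ln T+O(1)$. If $\operatorname{rank}B=n$, its regret is at most $\kappa_cd\ln T+O(1)$, which is asymptotically minimax.*

In the setting of [1], let $\varepsilon$ be the prediction error and $C$ the system constant defined there. That paper proves $\min_\lambda\mathsf{ALG}(\lambda)/\mathsf{OPT}\le1+2\|H\|\varepsilon/(\mathsf{OPT}+C\varepsilon)$. Theorem 3.1 therefore gives a controller with
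$$\frac{\mathsf{ALG}}{\mathsf{OPT}}\le1+\frac{2\|H\|\varepsilon}{\mathsf{OPT}+C\varepsilon}+\frac{(\kappa_c+o(1))\ln T}{\mathsf{OPT}},$$
with no assumption on variation or excitation.

## 4 Case Studies: Evaluating the Constants

### 4.1 General Systems

Let $Z=\sum_{k\ge0}F^kH(F^\top)^k$ and $|\eta|_Z^2=\eta^\top Z\eta$. Define
$$h=\sup_{w_k\in\mathcal W}\Big|\sum_{k\ge0}(F^\top)^kPw_k\Big|_Z^2,\qquad \chi=\bar w^2\max_\omega\big\|G(I-e^{i\omega}F^\top)^{-1}P\big\|^2 .$$
Thus $h=\bar w^2\|\Gamma\|_{\ell_\infty\to\ell_2}^2$, where the Hankel operator $\Gamma$ maps $(w_t,w_{t+1},\dots)$ to its contribution to $(y_t,y_{t-1},\dots)$. Let $\tau$ be the least power of two with $F^\tau Z(F^\top)^\tau\preceq Z/4$.

**Theorem 4.1.** *For every system,*
$$h\le\kappa\le\min\{4n^3,\ (3+\log_2\tau)^2\}\,h .$$
*Moreover $\kappa_c\ge\chi$, with equality if $\operatorname{rank}B=n$.*

In any fixed dimension, therefore, $h$ determines the leading coefficient of $\mathsf{Reg}(N)$ within a constant factor, however ill-conditioned the system is.

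### 4.2 Scalar Systems and Battery Charging

**Theorem 4.2.** *Let $n=m=1$, $\rho=|F|$ and $r=1-\rho+\sqrt{1-\rho+\rho^2}$. Then*
$$\kappa=\bar w^2HP^2\,\frac{4r^2}{(r-\rho)^3(r+\rho)},\qquad \kappa_c=\frac{\bar w^2HP^2}{(1-\rho)^2}.$$

Both theorems are proved in Appendix E.

The charging example of [1] has $A=B=Q=I$ and $R=R_0I$. Then $P=pI$ with $p^2=p+R_0$, and $HP^2=I$ and $F=(1-1/p)I$. Hence $\kappa_c=\bar w^2p^2$ for any number of chargers. For the value $R_0=0.1$ used there, the minimax self-tuning regret is approximately $1.19\,\bar w^2\ln T$ as $T\to\infty$. For one charger and $R_0\to\infty$, we get $\kappa_c\sim\bar w^2R_0$ but $\kappa\sim\frac{16}{27}\bar w^2R_0^{3/2}$.

## 5 Concluding Remarks

A single variance problem determines the cost of learning whom to trust in linear quadratic control. Three questions remain. We have no closed form for $\kappa$ in higher dimensions, nor for $\kappa_c$ in underactuated systems. We do not know whether $2\kappa\ln N$ is attainable in polynomial time. Finally, a factor of two is left open for underactuated systems whose nominal forecast must be zero.

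## A Useful Lemmas

We use two published results.

- **Minimax theorem [17].** Let $\mathcal X\subset\mathbb R^k$ be compact and convex, and let $\mathcal Y$ be convex. If a real function is convex and continuous on $\mathcal X$ and concave on $\mathcal Y$, then $\min_{\mathcal X}\sup_{\mathcal Y}=\sup_{\mathcal Y}\min_{\mathcal X}$.
- **Van Trees inequality [18].** Let $\lambda$ have density $2\sin^2(\pi\lambda)$ on $[0,1]$. Suppose the likelihood is smooth in $\lambda$, with bounded score and Fisher information at most $\mathcal I$. Then every estimator has mean squared error at least $1/(\mathcal I+4\pi^2)$.

**Innovations.** Put $\Delta_s=\mathbb E_{s+1}-\mathbb E_s$ and $\nu_s=\Delta_s\eta_s$. For $s\ge t$ we have $\Delta_sy_t=G(F^\top)^{s-t}\nu_s$. Therefore
$$X:=\sum_t\delta_t^\top\xi_t=\sum_sg_s^\top\nu_s,\qquad g_s=Fg_{s-1}+G^\top\delta_s,\quad g_{-1}=0, \tag{4}$$
and the terms $g_s^\top\nu_s$ are orthogonal in $L^2$.

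**Shifts.** Let $G^+$ be the pseudoinverse of $G$. For $b_t\in\operatorname{range}G$ with $b_T=0$, define
$$\mathsf S(b)_t=P^{-1}(G^+b_t-F^\top G^+b_{t+1}).$$
The disturbance sequence $\mathsf S(b)$ has $\eta_t=G^+b_t$, and hence $y_t=b_t$.

*Proof of Lemma 1.* Let $\mathcal Z=\mathbb Ee^{Y/(2\kappa)}$ and $D=e^{Y/(2\kappa)}/\mathcal Z$. For $s\in[0,1]$ put $D_s=1+s(D-1)$. These densities are uniformly bounded above and away from zero. Each defines a model, whose expectation and forecast errors we denote by $\mathbb E^s$ and $\xi^s_t$. Set
$$\phi(s)=\sum_t\mathbb E\frac{\|\mathbb E_t[D_s\xi_t]\|^2}{\mathbb E_tD_s},\qquad \mathsf k(s)=\mathbb E[D_s\ln D_s].$$
Both functions and their first derivatives vanish at $s=0$.

Let $S=(D-1)/D_s$ and $\psi_t=\mathbb E^s_t[S\xi_t^s]$. For affine functions $a$ and $b>0$, one has $(\|a\|^2/b)''=2\|a'-b'a/b\|^2/b$. Hence
$$\phi''(s)=2\sum_t\mathbb E^s\|\psi_t\|^2,\qquad \mathsf k''(s)=\mathbb E^sS^2 .$$
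Using $\psi$ as a test sequence in the tilted model gives
$$\sum_t\mathbb E^s\|\psi_t\|^2=\mathbb E^s\Big[S\sum_t\psi_t^\top\xi_t^s\Big]\le\Big(\kappa\,\mathbb E^sS^2\sum_t\mathbb E^s\|\psi_t\|^2\Big)^{1/2}.$$
Thus $\phi''\le2\kappa\mathsf k''$, and so $\phi(1)\le2\kappa\mathsf k(1)$. Conditioning the $t$-th term of $Y$ on $\mathcal F_t$ and completing the square in $\delta_t$ yields
$$\mathbb E[DY]\le\phi(1)\le2\kappa\mathsf k(1)=\mathbb E[DY]-2\kappa\ln\mathcal Z .$$
Hence $\mathcal Z\le1$. $\square$

## B Lower Bound: Proof of Lemma 2

**One block.** Fix a small $\gamma>0$. We prepare the given model in four steps.

1. Project each $\delta_t$ onto $\operatorname{range}G$. This does not decrease (2).
2. Multiply the disturbances by $1-\gamma$. The new ratio is $k'\ge(1-\gamma)^2k$.
3. Append $\ell$ rounds with zero disturbances and $\delta_t=0$.
4. Multiply $\delta$ by a small $\alpha>0$.

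The last two steps preserve $k'$. Call the result a *block*, with law $\mathbb P$ and length $L$. Put $E=\mathbb E\sum_t\|\delta_t\|^2$ and $S=X/k'$, with $X$ as in (4). Then
$$\mathbb ES=0,\qquad\mathbb E[SX]=E,\qquad\mathbb ES^2=E/k',$$
and $|S|\le\gamma$ if $\alpha$ is small.

**The instance.** Draw the coordinates of $\lambda$ independently with density $2\sin^2(\pi\lambda)$. Generate $\lfloor T/L\rfloor$ blocks, assigned cyclically to the $d$ coordinates, and fill any remaining rounds with zeros.

Let $\hat\lambda_j$ be the posterior mean of block $j$'s coordinate given the earlier blocks, and let $e_j$ be that coordinate minus $\hat\lambda_j$. Given $\lambda$ and the earlier blocks, draw block $j$ from $(1+e_jS)\,d\mathbb P$. Since $e_j$ has conditional mean zero, *the blocks are marginally independent with law $\mathbb P$*.

Let $\mathcal F_t$ contain the earlier blocks and the present information of the current block, but not $\lambda$. Let $w^0$ be the concatenated disturbances, with targets $y^0$. The actual disturbances are
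$$w=w^0+\mathsf S(b),\qquad b_t=\hat\lambda_j\delta_t\ \text{ for $t$ in block }j .$$
They lie in $\mathcal W$ for small $\alpha$, and $w_t$ is $\mathcal F_{t+1}$-measurable.

We choose the forecasts so that $f_t^0=\mathbb E_ty_t^0$, the column of $f_t$ for the current coordinate is $\delta_t$, and the other columns vanish.

- *Revisable case.* The nominal forecast is $\mathbb E_tw^0$. The active forecast is $P^{-1}G^+\delta_t$ for the current round and zero afterwards.
- *Committed case.* Here $\mathbb E_ty_t^0$ is nonrandom, so the nominal forecast $\mathbb Ew^0$ works. Each other forecast is $\mathsf S$ applied to $\delta$ restricted to that coordinate's blocks.

All forecasts lie in $\mathcal W$ for small $\alpha$.

**The regret.** Put $\tilde\xi_t=y_t-\mathbb E_ty_t=y_t^0-f_t^0$. Every controller has $\mathbb E\|z_t-y_t\|^2\ge\mathbb E\|\tilde\xi_t\|^2$, whereas $y_t-a_t(\lambda)=\tilde\xi_t-e_j\delta_t$. So block $j$ contributes at least
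$$\mathbb E\Big[2e_j\sum_t\delta_t^\top\tilde\xi_t-e_j^2\sum_t\|\delta_t\|^2\Big] \tag{5}$$
to the expected regret. Let $v_j=\mathbb Ee_j^2$. It depends only on $\lfloor j/d\rfloor$ and is nonincreasing.

The subtracted term in (5) is at most $(1+\gamma)v_jE$. The part of $\tilde\xi_t$ that comes from block $j$ contributes $2v_j\mathbb E[SX]=2v_jE$.

A later block $i$ enters $\tilde\xi_t$ as $G(F^\top)^{iL-t}(\eta^{(i)}-\mathbb E\eta^{(i)})$, where $\eta^{(i)}$ is that block's own $\eta_0$. Given $\lambda$ and the blocks before $i$, the last factor has mean $e_i\,\mathbb E[S\eta_0]$. Also $\mathbb E|e_ie_j|\le v_j$, and $iL-t>(i-j)\ell$ whenever $\delta_t\neq0$. All later blocks together therefore contribute at most $c\rho^\ell v_jE$ in absolute value, with $c$ independent of $\ell$ and $\alpha$. For large $\ell$, (5) is at least $(1-2\gamma)v_jE$.

The score of one coordinate is a sum of martingale differences $S/(1+e_iS)$ over its blocks. Each has second moment at most $E/((1-\gamma)k')$. The van Trees inequality gives
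$$v_j\ge\Big(4\pi^2+\frac{\lfloor j/d\rfloor E}{(1-\gamma)k'}\Big)^{-1}.$$
Summing over $j$, the expected regret is at least $(1-2\gamma)(1-\gamma)^3k\,d\ln T$ minus a constant independent of $T$. Let $\gamma\to0$. $\square$

## C Regret Analysis for Committed Forecasts

### C.1 Nearly Nonrandom Conditional Means

We extend every model by zero disturbances after its horizon.

**Lemma 4.** *For every $L$ and $\gamma>0$ there are $\ell$ and $c$ with the following property. In every model with trivial $\mathcal F_0$, there are random vectors $e_0,\dots,e_{L-1}$ such that*
$$\sum_{t<L}\mathbb E\|e_t\|^2\le c\,\mathcal D,\qquad\text{where }\ \mathcal D=\sum_{t<\ell}\mathbb E\|\mathbb E_ty_t-\mathbb Ey_t\|^2,$$
*and, for all nonrandom $\delta$,*
$$\Big\|\sum_{t<L}\delta_t^\top(\xi_t-e_t)\Big\|_{L^2}\le(\sqrt{\kappa_c}+\gamma)\Big(\sum_{t<L}\|\delta_t\|^2\Big)^{1/2}.$$

*Proof.* Define events backwards by $\mathcal B_\ell=\emptyset$ and $\mathcal B_t=\mathcal A_t\cup\mathcal B_{t+1}$, where
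$$\mathcal A_t=\big\{\|\mathbb E_ty_t-\mathbb Ey_t\|>1/\ell\ \text{ or }\ \mathbb P(\mathcal B_{t+1}\mid\mathcal F_t)>1/\ell\big\}.$$
Markov's inequality gives $\mathbb P(\mathcal B_t)\le\ell^2\mathcal D+(1+\ell)\mathbb P(\mathcal B_{t+1})$. Hence $\mathbb P(\mathcal B_0)\le c_\ell\mathcal D$.

Let $\sigma$ be the first $t$ at which $\mathcal A_t$ occurs, with $\sigma=\infty$ if there is none. Put $\varphi_t=(1-t/\ell)_+$ and
$$w_t^\circ=\mathbb Ew_t+\varphi_t\mathbf 1\{t<\sigma\}(w_t-\mathbb Ew_t)\in\mathcal W .$$
Since $\sum_kk\|F^k\|<\infty$, outside $\mathcal B_0$ we have
$$y_t^\circ-\mathbb Ey_t=\varphi_t(y_t-\mathbb Ey_t)+O(1/\ell). \tag{6}$$

Let $b_t=\mathbb E_ty_t^\circ-\mathbb Ey_t$. If $t\ge\min(\sigma,\ell)$, then $b_t=0$. Otherwise $\mathcal A_t$ fails and $\mathcal B_0$ has conditional probability at most $1/\ell$, so (6) gives $b_t=O(1/\ell)$.

The process $w^\circ-\mathsf S(b)$ therefore has norm at most $\bar w+O(1/\ell)$. Its conditional target means are the nonrandom vectors $\mathbb Ey_t$, and its forecast errors are those of $w^\circ$, denoted $\xi_t^\circ$. After rescaling, the definition of $\kappa_c$ gives
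$$\Big\|\sum_t\delta_t^\top\xi^\circ_t\Big\|_{L^2}\le\big(\sqrt{\kappa_c}+O(1/\ell)\big)\Big(\sum_t\|\delta_t\|^2\Big)^{1/2}.$$
Take $e_t=(\mathrm{Id}-\mathbb E_t)[\mathbf 1_{\mathcal B_0}(y_t-y_t^\circ)]$. Then $\mathbb E\|e_t\|^2=O(\mathbb P(\mathcal B_0))$. By (6), $\|\xi_t-e_t-\xi_t^\circ\|_{L^2}=O(L/\ell)$ for $t<L$. Choose $\ell$ to be a large multiple of $L^{3/2}/\gamma$. $\square$

### C.2 Proof of Lemma 3

**Reduction to a Bayesian problem.** Fix the forecasts and restrict $z_t$ to $G\mathcal M_t$. Rounding $w_t$ and $\lambda$ to finite $1/T$-nets changes the regret by $O(1)$. By the minimax theorem, it suffices to bound the expected regret under an arbitrary finitely supported law of $(w,\lambda)$. We use $\mathcal F_t=\sigma(w_0,\dots,w_{t-1})$ and $z_t=\mathbb E_ty_t$. Define
$$\bar\lambda_t=\mathbb E_t\lambda,\qquad V_t=I/T+\mathbb E(\lambda-\bar\lambda_t)(\lambda-\bar\lambda_t)^\top,\qquad b_t=\mathbb E_ty_t-f_t^0-f_t\bar\lambda_t,$$
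$$\iota_t=\operatorname{tr}V_t^{-1}(V_t-V_{t+1}),\qquad q_t=\operatorname{tr}f_tV_tf_t^\top .$$
Let $\iota=\sum_t\iota_t$, $q=\sum_tq_t$ and $\beta=\sum_t\mathbb E\|b_t\|^2$. We have $V_t-V_{t+1}=\mathbb E[\Delta_t\lambda\,\Delta_t\lambda^\top]\succeq0$. Since $1-x\le-\ln x$,
$$\iota\le\ln\det V_0-\ln\det V_T\le d\ln(1+T). \tag{7}$$
Because $a_t(\lambda)-z_t=f_t(\lambda-\bar\lambda_t)-b_t$, the expected regret equals
$$2\sum_t\mathbb E[\lambda^\top f_t^\top\xi_t]-q-\beta+O(1). \tag{8}$$

Cut time into intervals of length $L$, allowing the first and last to be shorter. On an interval $I=[r,r')$,
$$\sum_{t\in I}\mathbb E[\lambda^\top f_t^\top\xi_t]=\mathbb E\Big[(\bar\lambda_{r'}-\bar\lambda_r)^\top\sum_{t\in I}f_t^\top\xi_t\Big]+\sum_{t\in I}\sum_{s\ge r'}\mathbb E[\Delta_s\lambda^\top f_t^\top\Delta_sy_t]. \tag{9}$$

**Terms that cross a cut.** Since $V_s\preceq V_t$, the Cauchy–Schwarz inequality bounds each term of the double sum by $O(\rho^{s-t})\sqrt{\iota_sq_t}$. Under a uniformly random offset, a cut separates $t$ from $s$ with probability at most $(s-t)/L$. So for some offset the double sums total at most $O(1/L)\sqrt{\iota q}$. Fix that offset.

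**Terms within an interval.** Apply Lemma 4 on each atom of $\mathcal F_r$. Below, $c$ denotes constants that may depend on $L$ and $\gamma$, but not on $T$ or the law.

Use the columns of $f_tV_r^{1/2}$ as the nonrandom test sequences. With $\xi_t-e_t$ in place of $\xi_t$, the first term of (9) is at most
$$(\sqrt{\kappa_c}+\gamma)\Big(\sum_{t\in I}\iota_t\Big)^{1/2}\Big(\sum_{t\in I}\operatorname{tr}f_tV_rf_t^\top\Big)^{1/2}.$$
The quantities $\operatorname{tr}(V_r-V_{r'})$ sum to at most $d$. So these bounds total at most $(\sqrt{\kappa_c}+\gamma)\sqrt{\iota(q+c)}$.

Next,
$$\mathbb E_ty_t-\mathbb E_ry_t=f_t(\bar\lambda_t-\bar\lambda_r)+b_t-\mathbb E_rb_t .$$
Each round lies in at most $\ell$ of the windows $[r,r+\ell)$, so Lemma 4 gives $\sum_t\mathbb E\|e_t\|^2\le c(1+\beta)$. Since $\sum_I\mathbb E\|\bar\lambda_{r'}-\bar\lambda_r\|^2\le d$, the vectors $e_t$ contribute at most $c\sqrt{1+\beta}$ in total.

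**Conclusion.** With $a=\sqrt{\kappa_c}+\gamma+O(1/L)$, expression (8) is at most
$$2a\sqrt{\iota(q+c)}-q+c\sqrt{1+\beta}-\beta+c\ \le\ a^2\iota+c' .$$
Apply (7), and then take $L$ large and $\gamma$ small. $\square$

## D Proof of Theorem 3.2

Setting $\theta=1$ shows that the regret is at most the objective of Algorithm 2. Fix $(z^0,\mathbf L)$. By semidefinite duality, which applies because both problems are strictly feasible, the minimum over the multipliers equals
$$\max\ \mathbb E\big[\|\theta z^0+\mathbf Lw-\mathbf Aw\|^2-\|\theta f^0+f\lambda-\mathbf Aw\|^2\big].$$
The maximum is over second-moment matrices of $(\theta,\lambda,w)$ with $\mathbb E\theta^2\le1$, $\mathbb E\lambda_j^2\le1$ and $\mathbb E\|w_t\|^2\le\bar w^2$. This set is compact and convex, so the minimax theorem lets us choose $(z^0,\mathbf L)$ after the matrix.

Realize the matrix by a centered Gaussian vector, and let $\mathcal F_t=\sigma(\theta,w_0,\dots,w_{t-1})$. Then $z_t=\mathbb E_ty_t$ is an admissible linear rule. Equations (7) and (8) hold with $\theta f^0$ in place of $f^0$. With the bounded matrices $g_s=Fg_{s-1}+G^\top f_s$, the first term of (8) is $2\sum_s\mathbb E[\Delta_s\lambda^\top g_s^\top\nu_s]$.

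Suppose that random vectors $D_s\in\mathbb R^d$ satisfy
$$\sum_{s\le r}\mathbb ED_sD_s^\top\preceq k\sum_{t\le r}f_t^\top f_t\qquad\text{for all }r. \tag{10}$$
Since $V_s$ is nonincreasing, summation by parts gives $\sum_s\mathbb ED_s^\top V_sD_s\le kq$. Hence
$$2\sum_s\mathbb E[\Delta_s\lambda^\top D_s]-q\le2\sqrt{\iota kq}-q\le k\iota. \tag{11}$$

**Fully actuated systems.** Here $G^+G=I$, so
$$\nu_s=P\Delta_sw_s+F^\top G^+\big(f_{s+1}\Delta_s\lambda+b_{s+1}-\mathbb E_sb_{s+1}\big),$$
with $f_T=0$ and $b_T=0$. The second part contributes $O(1+\sqrt\beta)$ to (8), and the term $-\beta$ reduces this to $O(1)$. By Parseval's identity and causality, $D_s=g_s^\top P\Delta_sw_s$ satisfies (10) with $k=\chi$. Theorem 4.1 gives $\chi=\kappa_c$, and (7) and (11) finish this case.

**General systems.** We use the truncation argument familiar from proofs of Grothendieck's inequality. Let $\Pi$ be the orthogonal projection onto the linear span of the Gaussian variables. It commutes with each $\mathbb E_t$.

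Fix a nonrandom $\delta$ with $\sum_t\|\delta_t\|^2=1$, and regard $X$ in (4) as a linear function $X(w)$. Let $\sigma<\infty$ be the supremum of $\|X(w)\|_{L^2}$ over processes in the span for which $w_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E\|w_t\|^2\le\bar w^2$.

For such a process, let $w'_t$ be the projection of $w_t$ onto the ball of radius $a=\sqrt3\,\bar w/2$. Then $\|w_t-w'_t\|\le\|w_t\|^2/(4a)$ and $\mathbb E\|w_t\|^4\le3\bar w^4$, so $\|w_t-w_t'\|_{L^2}\le\bar w/2$. From
$$X(w)=\Pi X(w')+X(\Pi(w-w'))$$
we get $\sigma\le\frac{\sqrt3}2\sqrt\kappa+\sigma/2$, that is, $\sigma^2\le3\kappa$.

Apply this to $\delta_t=f_tv\,\mathbf 1\{t\le r\}$ for $v\in\mathbb R^d$. The orthogonality in (4) shows that $D_s=g_s^\top\nu_s$ satisfies (10) with $k=3\kappa$. Again (7) and (11) give the claim. $\square$

## E Proofs of Theorems 4.1 and 4.2

### E.1 The Constant $\kappa_c$

For nonrandom $\delta$, let $w_s$ have length $\bar w$ in the direction $\pm Pg_s$, with independent fair signs revealed one at a time. This model is centered, has $\mathbb E_ty_t=0$, and satisfies $\mathbb EX^2=\bar w^2\sum_s\|Pg_s\|^2$. By Parseval's identity, the supremum of (2) over these models is $\chi$.

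If $\operatorname{rank}B=n$ and all $\mathbb E_ty_t$ are nonrandom, then so are all $\mathbb E_t\eta_t$. Hence $\nu_s=P\Delta_sw_s$, and $\mathbb EX^2\le\bar w^2\sum_s\|Pg_s\|^2$. Thus $\kappa_c=\chi$.

### E.2 The Hankel Bounds

**Lower bound.** Let $w$ vanish before time $r$. Afterwards let it be a fixed sequence times a fair sign revealed in $\mathcal F_{r+1}$, so that $\eta_r=\pm\eta$. Take $\delta_t=G(F^\top)^{r-t}\eta$ for $t\le r$ and zero afterwards. The ratio (2) equals $\sum_t\|\delta_t\|^2$, which tends to $|\eta|_Z^2$ as $r\to\infty$. Hence $\kappa\ge h$.

Both upper bounds use the fact that, for every $r$,
$$\mathbb E_r\sum_{s\ge r}|(F^\top)^{s-r}\nu_s|_Z^2=\mathbb E_r|\eta_r-\mathbb E_r\eta_r|_Z^2\le h. \tag{12}$$

**The bound in $\tau$.** We use a Rademacher–Menshov decomposition. For intervals $I,J$ with $\min J-\max I\ge k\tau$, where $k\ge0$ is an integer, put
$$X_{I,J}=\sum_{t\in I,\,s\in J}\delta_t^\top G(F^\top)^{s-t}\nu_s .$$
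The Cauchy–Schwarz inequality in $t$, followed by (12) at $r=\min J$, gives $\mathbb EX_{I,J}^2\le4^{-k}h\,\mathbb E\sum_{t\in I}\|\delta_t\|^2$.

Split the pairs $t\le s$ into the following families of rectangles:

- the diagonal;
- for each length $2,4,\dots,\tau$, the left half times the right half of each dyadic interval of that length;
- for each $k\ge0$, the pairs of dyadic intervals of length $\tau$ with exactly $k$ such intervals between them.

Within a family, the sets $I$ are disjoint, and the $X_{I,J}$ are orthogonal because the sets $J$ are disjoint. Summing over families gives $\sqrt\kappa\le(1+\log_2\tau+\sum_k2^{-k})\sqrt h$.

**The bound in $n$.** We use an orthonormal cascade of Takenaka–Malmquist type. The space $\ker Z$ is $F^\top$-invariant and lies in $\ker G$. Pass to the quotient with inner product $Z$, and complexify. Choose an orthonormal basis in which the map $\Phi$ induced by $F^\top$ is lower triangular, with diagonal entries $|\phi_1|\ge|\phi_2|\ge\cdots$.

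In these coordinates $\Phi^*\Phi+G^*G=I$, and $X=\sum_j\sum_s\overline{g_s^j}\,\nu_s^j$ with $g_s=\Phi^*g_{s-1}+G^*\delta_s$. The rows of $[\Phi^*\ G^*]$ are orthonormal.

Fix $j$ and let $a=|\phi_j|$. Row $j$ without its diagonal entry has norm $\sqrt{1-a^2}$ and is orthogonal to the later rows. Hence $g^j_s=\bar\phi_jg^j_{s-1}+\sqrt{1-a^2}\,d_s$, where $d_s$ is $\mathcal F_s$-measurable and, by Bessel's inequality,
$$|d_s|^2+\|g_s^{>j}\|^2\le\|g_{s-1}^{>j}\|^2+\|\delta_s\|^2 .$$
Therefore $\sum_s|d_s|^2\le\sum_s\|\delta_s\|^2$. The Cauchy–Schwarz inequality also gives $|g_s^j|^2\le2\sum_{t\le s}a^{s-t}|d_t|^2$.

The leading $j\times j$ block of $\Phi$ is a contraction whose determinant has modulus at least $a^j$. Its least singular value is thus at least $a^j$. With $b=a^{2j}$, (12) gives $\mathbb E_r\sum_{s\ge r}b^{s-r}|\nu_s^j|^2\le h$ for all $r$. The identity $a^k=b^k+(a-b)\sum_{i=1}^ka^{i-1}b^{k-i}$ then yields
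$$\mathbb E_t\sum_{s\ge t}a^{s-t}|\nu_s^j|^2\le\frac{1-b}{1-a}\,h\le2jh .$$
So coordinate $j$ contributes to $X$ a term with second moment at most $4jh\,\mathbb E\sum_t\|\delta_t\|^2$. The triangle inequality over $j\le n$ gives $\kappa\le4n^3h$. This proves Theorem 4.1. $\square$

### E.3 Scalar Systems

The formula for $\kappa_c$ is the value of $\chi$. For $\kappa$, scaling and alternating signs reduce the problem to $G=P=\bar w=1$ and $F=\rho$. Put $M=1/(1-\rho)$ and
$$k=\sup_{x>\sqrt\rho}\frac{M^2(x^2-\rho)^2}{(x-\rho)^3(x+\rho)} .$$
The derivative has the sign of $-\rho\,(x^2-2(1-\rho)x-\rho)$, so the supremum is attained at $x=r>1$. There $r^2-\rho=2(1-\rho)r$, which gives $k=4r^2/((r-\rho)^3(r+\rho))$. We show that $\kappa=k$.

**Upper bound.** We claim that, for real $g,g'$ and $0\le p\le M$,
$$g^2(1+\rho p)^2-g'^2p^2+M^2(g'^2-g^2)\le k(g'-\rho g)^2. \tag{13}$$
It suffices to treat $g=1$ and $g'=x\ge0$.

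- If $x^2\le\rho$, the left side is at most its value at $x^2=\rho$, which is $-\rho(1-\rho)(M-p)^2\le0$.
- If $x^2>\rho$, the left side is maximized at $p=\rho/(x^2-\rho^2)\le M$. Its value there is $M^2(x^2-\rho)^2/(x^2-\rho^2)\le k(x-\rho)^2$.

Now let $p_s=\mathbb E_s\eta_s$, so that $|p_s|\le M$, and set $p_s=\delta_s=0$ for $s\ge T$. By (4),
$$\mathbb EX^2=\sum_{s<T}\mathbb E\,g_s^2\big[(w_s+\rho p_{s+1})^2-p_s^2\big]\le\sum_{s\ge0}\mathbb E\big[g_{s-1}^2(1+\rho|p_s|)^2-g_s^2p_s^2\big].$$
Apply (13) to each term. The terms in $M^2$ telescope to zero, so $\mathbb EX^2\le k\,\mathbb E\sum_s\delta_s^2$.

**Lower bound.** Index time from $-L$ and put $\mu=\rho/(r^2-\rho^2)\le M$. Let $w_s\in\{\pm1\}$ be a Markov chain, with its natural filtration, that starts from a fair sign and satisfies
$$\mathbb E_sw_s=\frac{\mu\,w_{s-1}}{1+\rho\mu}\ \ (-L<s<0),\qquad\mathbb E_0w_0=\frac{\mu\,w_{-1}}M,\qquad w_s=w_0\ \ (s>0).$$
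These conditional means lie in $[-1,1]$ because $\mu\le M$. Backward induction gives $p_s=Mw_0$ for $s>0$ and $p_s=\mu w_{s-1}$ for $-L<s\le0$.

Choose $\delta$ so that $g_s=r^s$ for $-L\le s\le0$, and let $\delta_s=0$ for $s>0$. Every inequality in the upper bound is then an equality, except (13) at $s=-L$, where both sides are $O(r^{-2L})$. Ending the horizon at time $L$ changes $X$ by $O(\rho^L)$. Letting $L\to\infty$ gives $\kappa\ge k$, which proves Theorem 4.2. $\square$
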